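\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Order-Optimal Relay Speed for Consensus of Large, Evenly Spaced Teams of Cooperating Dead-Reckoning Explorers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast a \textit{relay agent} with an absolute position sensor must be to bring $Q$ dead-reckoning \textit{explorers} to a goal region, when the controllers of all agents are designed together. The agents are velocity-controlled and move in dimension $z\ge2$. The explorers have unit top speed, suffer worst-case drift of small speed $\eps$, and start evenly spread around the goal with spacing $\ell$. Agents within distance $R$ measure their relative positions and forward data, and the goal region also has radius $R$. We show that the answer is governed by $\lambda=\ell\eps^{z/(z-1)}/R$. If $\lambda$ is below a constant, any number of explorers reach \textit{approximate consensus} without a relay agent. If $\lambda$ is above a larger constant, the least sufficient relay speed is of order $\lambda^{z(z-1)}$ for every $Q\ge\lambda^{z(z-1)}$, with constants independent of $Q$, $\eps$, $\ell$ and $R$. In this second regime, \textit{maximum dwell-time conditions} demand a speed that grows at least linearly in $Q$. Our controller recruits the explorers already found to search for the others. The matching lower bound holds for all deterministic sampled-data strategies. Below the threshold, for relay speed $v$, some disturbance isolates all but $3+v$ explorers forever, however many there are.
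\end{abstract}

\section{Introduction}
\label{sec_intro}

A mobile robot without an absolute position sensor must dead-reckon, and its position error grows until another agent corrects it. When communication has short range, this error also threatens the correction, because a robot that has drifted too far can no longer be found.

The \textit{relay-explorer} scheme of \cite{Zegers,XuAllerton,Xu} addresses this difficulty with one well-equipped relay agent that visits the explorers of a multi-agent system (MAS) in turn. Xu, Zegers, Wu, Phillips, Dixon and Topcu \cite{Xu} bound the time between visits by \textit{maximum dwell-time conditions}, write these conditions in metric temporal logic (MTL), and steer the relay agent by a sequence of mixed-integer programs. They prove approximate consensus provided that every program is feasible, and they leave controller synthesis for the explorers to future work. This leaves open the basic design question of \textit{how fast the relay agent has to be}. For widely spaced explorers, the dwell-time conditions can be met only at a speed that grows at least linearly in the number $Q$ of explorers (Section~\ref{sec_cases}). However, these conditions are only sufficient.

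We answer the question, up to constant factors, for large and evenly spaced teams of velocity-controlled explorers that may pass position information to one another. Let $z\ge2$ be the dimension, $R$ the radius of communication and of the goal region, and $\ell$ the initial spacing. Speeds are measured relative to the top speed of an explorer, and the drift speed $\eps$ is at most a small constant. Define
\begin{equation}
\ell_c\triangleq R\,\eps^{-z/(z-1)},\qquad \lambda\triangleq \ell/\ell_c .
\label{lambda}
\end{equation}
If $\lambda$ is below a constant, no relay agent is needed. If $\lambda$ is above a larger constant and $Q\ge\lambda^{z(z-1)}$, the least relay speed that guarantees approximate consensus is
\begin{equation}
v^\ast\asymp\lambda^{z(z-1)}=\eps^{z^2}\left(\ell/R\right)^{z(z-1)},
\label{law}
\end{equation}
where $\asymp$ denotes equality up to constant factors. The right-hand side does not contain $Q$.

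The exponent has a simple explanation. Explorers that start at distance $s$ from the goal arrive with errors of order $\eps s$. Finding them requires searchers whose speeds sum to about $(s/\ell_c)^{z-1}$. About $(s/\ell)^z$ explorers have arrived earlier and can act as searchers. Hence the search sustains itself beyond $s\approx\lambda^{z-1}\ell$, and the relay agent only has to carry it that far.

The converse is the harder direction. A very large team can crowd into one place and search for an unlimited time, in the hope that chance encounters create a group large enough to start the same process. We show that a worst-case disturbance can prevent this everywhere and at all times.

Guaranteed search for slow evaders by a vehicle or a formation is studied in \cite{Vincent,McGee,Francos}, and our sweep is of that type. In particular, \cite{Francos} gives critical speeds for one line formation sweeping a disk. In those works the searchers are given and know their own positions. Recruiting the robots that have been reached is the idea of the freeze-tag problem \cite{Arkin}, and \cite{Gavoille} combines it with limited-range search. There the sleeping robots are stationary and the active robots know absolute coordinates. The gathering algorithms of \cite{Ando,Flocchini} start from a connected visibility graph, while \cite{Cohen} allows inaccurate motion under unlimited visibility. Our converse applies the Lov\'asz local lemma at successively finer scales, an idea that Leighton, Maggs and Rao \cite{LMR} used for packet scheduling. It also uses a rounding bound of the kind proved by Harris and Srinivasan \cite{HS}.

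This paper adds the following to these results. (a) Theorem~\ref{thm_necessary} is an impossibility result for every sufficiently separated deployment and every deterministic sampled-data strategy, uniformly in the number of explorers and in the time horizon. (b) Theorem~\ref{thm_sufficient} gives explicit controllers for deployments that fill a neighborhood of the goal with spacing $\ell$. They need no feasibility assumption, and neither the speed nor the working time of the relay agent depends on $Q$. (c) Theorem~\ref{thm_main} combines the two into \eqref{law}. To our knowledge, these are the first matching bounds for consensus of cooperating dead-reckoning agents that start out of contact.

Our dynamics are a special case of the linear dynamics in \cite{Xu}, with bounded inputs added. Unlike the controllers there, ours rely on measurements between explorers. Section~\ref{sec_cases} compares the two schemes and extends \eqref{law} to a class of under-actuated explorers.

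\section{Problem Formulation}

\subsection{Agent Dynamics}

Consider $Q$ explorers indexed by $i\in F\triangleq\{1,\dots,Q\}$ and a relay agent indexed by $0$. Their positions in $\mathbb{R}^z$, $z\ge2$, satisfy\footnote{$\norm{\cdot}$ is the Euclidean norm and $\norm{\cdot}_\infty$ is the maximum norm. Cubes are closed and axis-parallel. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $z$ and may change from line to line. Numbered constants are fixed and also depend only on $z$.}
\begin{equation}
\begin{aligned}
\dot x_0(t)&=u_0(t), & \norm{u_0(t)}&\le v,\\
\dot x_i(t)&=u_i(t)+d_i(t), & \norm{u_i(t)}&\le 1,\quad \norm{d_i(t)}\le\eps,
\end{aligned}
\label{dynamics}
\end{equation}
where $0<\eps\le1$. The inputs are measurable. A disturbance is \textit{admissible} if it is continuous and obeys the bound in \eqref{dynamics}. Explorer $i$ knows its initial position $p_i\triangleq x_i(0)$. All agents share a clock and the directions of the coordinate axes. As in \cite{Xu}, the agents are points and collisions are not modeled.

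\subsection{Communication}

The goal region is the closed ball of radius $R$ about the origin, and it supplies position information to the explorers inside it. We represent it by a stationary \textit{beacon} at the origin. The beacon and the relay agent are called \textit{anchors}, and they know their absolute positions.

Two agents are in \textit{contact} when their distance is at most $R$. The \textit{record} of an agent is everything that it has measured or received. At each time, the agents in a connected component of the contact graph learn their relative positions exactly and share their records. An explorer with no contact measures nothing.

\begin{definition}
A \textit{strategy} consists of a sampling period $T_s>0$ and a deterministic rule for each mobile agent. At each instant $t[n]\triangleq nT_s$, the rule maps the record of the agent up to and including $t[n]$ to an input function on $[t[n],t[n+1])$. The rules are defined for all records. They may depend on all parameters and all initial positions.
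\end{definition}

Memory, computation and message size are unrestricted, and $T_s$ may be arbitrarily small.

\subsection{Approximate Consensus}

A strategy achieves \textit{approximate consensus} if, for all admissible disturbances,
\[
\limsup_{t\to\infty}\norm{x_i(t)}\le R\qquad\forall i\in F.
\]

\begin{definition}
Let $\ell\ge R$. The deployment $(p_i)_{i\in F}$ is \textit{$\ell$-separated} if $\norm{p_i-p_j}\ge\ell$ for all $i\ne j$. It is \textit{$\ell$-dense} if the explorers can be numbered so that $\norm{p_j}\le\ell j^{1/z}$ for all $j$.
\end{definition}

By comparing volumes, an $\ell$-separated deployment satisfies
\begin{equation}
\#\{j:\norm{p_j-y}\le s\}\le C(s/\ell)^z\qquad\forall y\in\mathbb{R}^z,\ s\ge\ell/10 .
\label{packing}
\end{equation}

\subsection{Problem Statement}

\begin{problem}
\label{problem}
Let the relay agent start at the origin, and let $v^\ast$ be the infimum of the speeds $v$ for which some strategy achieves approximate consensus. Determine $v^\ast$ up to constant factors, and design controllers that attain this order.
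\end{problem}

A relay agent with $v=0$ only duplicates the beacon, so this case describes an MAS without a relay agent.

\section{Consensus Analysis}
\label{sec_analysis}

In this section, we derive a necessary condition for approximate consensus. We first show that a small drift can keep any family of paths sparse forever. We then add a further drift that removes almost all contacts.

We use two standard facts.
\begin{itemize}
\item \textit{Local lemma} \cite[Lemma 5.1.1]{AS}. Consider finitely many events determined by independent variables. Suppose that numbers $\pi_B\in[0,1)$ satisfy $\PP(B)\le\pi_B\prod_{B'}(1-\pi_{B'})$ for every event $B$, where $B'$ ranges over the other events that share a variable with $B$. Then some outcome avoids all the events. Taking $\pi_B=2\PP(B)$ shows that the following is enough: for each $B$, the probabilities of $B$ and of the events sharing a variable with it sum to at most $1/4$.
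\item \textit{Hoeffding's inequality} \cite{Hoeffding}. A sum of independent terms with values in $[0,q_j]$ exceeds its mean by more than $\Delta$ with probability at most $\exp(-2\Delta^2/\sum_jq_j^2)$.
\end{itemize}

The first lemma is a variant of the column-sum rounding bound of \cite{HS}. We give a direct proof because our terms depend on several variables. The lemma restricts only the total weight of the interactions, not their number. This keeps our constants independent of $\eps$.

\begin{lemma}
\label{lem_round}
Consider finitely many independent variables and finitely many finite sums $L_a=\sum_jf_{aj}$. For each $a$, suppose that the terms $f_{aj}$ depend on pairwise disjoint sets of at most three variables, and that $0\le f_{aj}\le q_{aj}\le1$ for constants $q_{aj}$. Let $D'\ge D\ge2$. Suppose that $\sum_jq_{aj}\le D$ for each $a$. Suppose also that, for each variable, the weights $q_{aj}$ of all terms depending on it sum to at most $D'$. Then some outcome satisfies
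\[
L_a\le\EE L_a+C\sqrt{D\ln D'}\qquad\forall a .
\]
\end{lemma}

\begin{proof}
For $s=0,1,\dots$, a term has \textit{class} $s$ if $2^{-s-1}<q_{aj}\le2^{-s}$. Let $L_{as}$ be the sum of the class-$s$ terms of $L_a$, and let $m_{as}$ be the sum of their weights. Empty classes are omitted. Define
\[
\pi_s\triangleq4^{-s}D'^{-3},\qquad
\Delta_{as}\triangleq\sqrt{2^{-s}D\ln(1/\pi_s)}+5m_{as}/D' .
\]
Let $B_{as}$ be the event $L_{as}>\EE L_{as}+\Delta_{as}$, and assign it the number $\pi_s$. The squared weights in $L_{as}$ sum to at most $2^{-s}m_{as}$, and $m_{as}\le D$. Hoeffding's inequality gives
\begin{equation}
\PP(B_{as})\le\exp\left(-2^{s+1}\Delta_{as}^2/m_{as}\right)
\le\pi_s\exp\left(-25\cdot2^{s+1}m_{as}/D'^2\right).
\label{hoeff}
\end{equation}
A variable occurs in at most $2^{s'+1}D'$ events of class $s'$. Hence the numbers assigned to the events containing it sum to at most $\sum_{s'}2^{s'+1}D'\pi_{s'}=4/D'^2$. The event $B_{as}$ involves at most $3\cdot2^{s+1}m_{as}$ variables. Since $1-\pi\ge e^{-2\pi}$ for $0\le\pi\le1/2$, the product in the local lemma is at least $\exp(-24\cdot2^{s+1}m_{as}/D'^2)$. By \eqref{hoeff}, some outcome avoids every $B_{as}$. The claim follows from $\sum_s\Delta_{as}\le C\sqrt{D\ln D'}$.
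\end{proof}

We call a path \textit{feasible} for explorer $j$ if it starts at $p_j$ and is $2$-Lipschitz. Every trajectory of explorer $j$ under \eqref{dynamics} is feasible. By \eqref{packing}, only $C(\tau/\ell)^z$ explorers can approach a given one by a time $\tau\ge\ell$. The next lemma shows that drift can maintain a bound of the same order, on average, in every later time window of length $\tau$.

\begin{lemma}
\label{lem_spread}
Let $\gamma_j$ be finitely many $1$-Lipschitz paths with $\ell$-separated initial points $p_j$. For $\tau\ge\ell$, define
\begin{equation}
\rho\triangleq\frac{\eps\tau}{10\sqrt z},\qquad M\triangleq(\tau/\ell)^z .
\label{rhoM}
\end{equation}
For every integer $W\ge1$, there are $0.8\eps$-Lipschitz functions $\zeta_j$ that vanish on $[0,\tau]$ such that the paths $y_j=\gamma_j+\zeta_j$ satisfy
\begin{equation}
\sum_{j\ne i}\frac1\tau\int_{w\tau}^{(w+1)\tau}\one\left[\norm{y_j(t)-y_i(t)}_\infty\le2\rho\right]dt\le CM
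\label{sparse}
\end{equation}
for all $i$ and all integers $0\le w<W$.
\end{lemma}

\begin{proof}
We measure time in units of $\tau$ and length in units of $\rho$. For paths $(y_j)$ and a Borel set $A$, define the load
\[
N_{i,w}(A)\triangleq\sum_{j\ne i}\int_w^{w+1}\one\left[y_j(t)-y_i(t)\in A\right]dt .
\]
Let $r=2^k$ with $k\ge0$. We say that the paths have property $P_k(\beta)$ if $N_{i,w}(A)\le\beta r^z$ for all $i$, all $w<W$, and all cubes $A\subset[-16r,16r]^z$ of side $r$.

\textit{Early windows.} Suppose that the paths are feasible and $w<2r$. If $j$ contributes to the load of such a cube, then in the original units $\norm{p_j-p_i}\le8r\tau+16r\rho\sqrt z\le10r\tau$. By \eqref{packing},
\begin{equation}
N_{i,w}(A)\le\beta_0r^z\qquad(w<2r),
\label{early}
\end{equation}
where $\beta_0=CM\ge1$. In particular, the paths $\gamma_j$ have $P_k(\beta_0)$ once $2^{k+1}\ge W$.

We now descend in $k$. Given paths with $P_{k+1}(\beta)$, where $\beta\ge\beta_0$, we add perturbations $\eta_j$ so that the new paths have $P_k\big((1+C2^{-k/2})\beta\big)$.

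\textit{The perturbation at scale $r=2^k$.} Let the variables $X_{j,b}$ be independent and uniform on $[0,1]^z$. Let $\chi$ equal $0$ on $[0,r]$, equal $1$ on $[2r,\infty)$, and be linear in between. For $t=(b+\alpha)r^2$, with $b$ an integer and $0\le\alpha<1$, define
\begin{equation}
\eta_j(t)\triangleq2r\chi(t)\left[(1-\alpha)X_{j,b-1}+X_{j,b}+\alpha X_{j,b+1}\right].
\label{eta}
\end{equation}
This function is continuous, vanishes on $[0,1]$, and takes values in $[0,4r]^z$. Almost everywhere,
\[
\norm{\dot\eta_j(t)}_\infty\le4\cdot\one[r\le t\le2r]+2/r .
\]
The sum of these bounds over all $k\ge0$ is at most $8$ almost everywhere. In the original units, the sum of the perturbations over any set of scales is therefore Lipschitz with constant $8\sqrt z\rho/\tau=0.8\eps$. Thus the paths remain feasible throughout the construction, and \eqref{early} settles the windows $w<2r$ for the new paths.

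\textit{Late windows.} Let $2r\le w<W$. For $a\in\mathbb{Z}^z$ with $\norm a_\infty\le20r$, define $A_a\triangleq a+[0,r+9]^z$ and
\[
L_{i,w,a}\triangleq\sum_{j\ne i}\int_w^{w+1}\one\left[y_j(t)-y_i(t)+\eta_j(w)\in A_a\right]dt ,
\]
where $y_j$ are the paths before the present perturbation.

These sums dominate the new loads. To see this, let $A=a'+[0,r]^z\subset[-16r,16r]^z$. Each coordinate of each $\eta_j$ changes by at most $2$ during the window. Hence, whenever the new position of $j$ relative to $i$ lies in $A$,
\[
y_j(t)-y_i(t)+\eta_j(w)\in a'+\eta_i(w)+[-4,r+4]^z\subset A_a .
\]
Here $a$ is obtained by rounding each coordinate of $a'+\eta_i(w)$ down and subtracting $4$, so that $\norm a_\infty\le20r$. It therefore suffices to bound all the $L_{i,w,a}$.

Let $\mathcal K\triangleq[-32r,32r]^z$, which is the range of $P_{k+1}$, and note that $A_a-[0,4r]^z\subset\mathcal K$. By \eqref{eta}, $\eta_j(w)=2rX_{j,b}+Y_j$. The vector $Y_j\in[0,2r]^z$ is independent of $X_{j,b}$, and its law $\mu$ does not depend on $j$. Since $2rX_{j,b}$ is uniform on a cube of side $2r$, Fubini's theorem and $P_{k+1}(\beta)$ give
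\begin{equation}
\EE L_{i,w,a}=\frac1{(2r)^z}\int\!\!\int_{A_a}N_{i,w}\left(x-Y-[0,2r]^z\right)dx\,\mu(dY)\le\beta(r+9)^z .
\label{mean}
\end{equation}

The $j$th term of $L_{i,w,a}$ depends only on three variables of path $j$, and it is at most
\[
q^w_{ij}\triangleq\int_w^{w+1}\one\left[y_j(t)-y_i(t)\in\mathcal K\right]dt\le1 .
\]
Covering $\mathcal K$ by $32^z$ cubes of side $2r$ gives $\sum_{j\neq i}q_{ij}^w\le D\triangleq\beta(64r)^z$. A variable $X_{j,b}$ affects at most $3r^2$ windows, there are at most $(41r)^z$ values of $a$, and $q_{ij}^w=q_{ji}^w$. Hence the weights of the terms that depend on $X_{j,b}$ sum to at most $D'\triangleq3r^2(41r)^zD$. Since $\ln D'\le C\beta r$ and $z\ge2$, Lemma~\ref{lem_round} and \eqref{mean} give an outcome with
\[
L_{i,w,a}\le\beta(r+9)^z+C\beta r^{(z+1)/2}\le\left(1+Cr^{-1/2}\right)\beta r^z
\]
for all $i$, $w$ and $a$. This completes the step from $k+1$ to $k$.

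The product $\prod_{k\ge0}(1+C2^{-k/2})$ converges, so the final paths have $P_0(CM)$ with $C$ independent of $W$. Covering $[-2,2]^z$ by unit cubes yields \eqref{sparse}.
\end{proof}

We now turn to the closed loop. We say that two paths \textit{meet} when their distance is at most $2R$. If $f$ is $L$-Lipschitz on a compact interval $J$ of length at least $R/L$, then
\begin{equation}
\one\left[\min_{t\in J}\norm{f(t)}\le2R\right]\le\frac LR\int_J\one\left[\norm{f(t)}\le3R\right]dt .
\label{meet}
\end{equation}
Indeed, if $\norm{f(t_0)}\le2R$, then $\norm f\le3R$ on a subinterval of length $R/L$ that contains $t_0$.

\begin{theorem}
\label{thm_necessary}
There are constants $c_1\le1/2$ and $C_1$ with the following property. Suppose that the deployment is $\ell$-separated and that
\[
\lambda\ge C_1,\qquad v\le c_1\lambda^{z(z-1)} .
\]
Then, for every $Q$, every initial position of the relay agent, and every strategy, there are admissible disturbances under which all but at most $3+v$ explorers stay at distance at least $3R/2$ from every other agent, including the beacon, for all $t\ge0$.
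\end{theorem}

\begin{proof}
Let $\theta\triangleq1/64$. Let $\delta\in(0,1)$ be a constant that will be taken small in terms of $z$. The constants $C$ below do not depend on $\delta$. Set $\tau\triangleq\delta\lambda^{z-1}\ell$ and define $\rho$ and $M$ by \eqref{rhoM}. Then
\begin{equation}
M=\delta^z\lambda^{z(z-1)},\qquad
\frac{\ell_c^{z-1}\tau}{\ell^z}=\delta,\qquad
\frac{R^{z-1}\tau}{\rho^z}=(10\sqrt z)^z\frac\delta M .
\label{identities}
\end{equation}
Take $c_1=\delta^z/2$. Since $\ell_c\ge\eps\ell_c\ge R$, a large enough $C_1$ ensures
\[
\tau\ge\ell\ge100R,\qquad\rho\ge3R,\qquad1+v\le M .
\]

Fix a strategy. Until its first contact, explorer $i$ applies an input that does not depend on any disturbance. Let $\gamma_i$ be the path from $p_i$ generated by this contact-free input with zero disturbance. It is $1$-Lipschitz.

For $S\subset F$, the \textit{$S$-system} is the closed loop in which only the anchors and the explorers of $S$ are present. We use the following \textit{insertion principle}. Add further explorers to an $S$-system, with disturbances $\dot\xi_i$ where $\xi_i(0)=0$. Suppose that, up to time $t$, the paths $\gamma_i+\xi_i$ have no contact with one another or with the agents of the $S$-system. Then, up to time $t$, the new explorers follow these paths and no record changes. This follows by induction over the sampling intervals, because unchanged records produce unchanged inputs.

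\textit{Step 1: Estimates for the first window.} Let $\omega$ be uniform on $[0,\rho/\tau]^z$, so that $\norm\omega\le\eps/10$. We call $\gamma_i(t)+t\omega$ the \textit{candidate} of explorer $i$. Until time $\ell/10$, every feasible path stays within $\ell/5$ of its initial point, so the paths of different explorers do not meet. For $\ell/10\le t\le\tau$ and any point $y$,
\begin{equation}
\PP\left(\norm{\gamma_i(t)+t\omega-y}\le3R\right)\le CR\,\ell_c^{z-1}t^{-z}\,\one\left[\norm{y-p_i}\le3t\right].
\label{point}
\end{equation}
This holds because $t\omega$ is uniform on a cube of side $\eps t/(10\sqrt z)$, and $2t+3R\le3t$.

Fix $i$, and fix any feasible paths $y_j$ of the other explorers. For $y=y_j(t)$, the indicator in \eqref{point} vanishes unless $\norm{p_j-p_i}\le5t$. By \eqref{packing}, at most $C(t/\ell)^z$ indices $j$ remain. Applying \eqref{meet} with $L=4$ on $[\ell/10,\tau]$, and then \eqref{identities}, gives
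\begin{equation}
\sum_{j\ne i}\PP\left(\text{the candidate of $i$ meets $y_j$ in }[0,\tau]\right)\le C\frac{\ell_c^{z-1}\tau}{\ell^z}=C\delta\le\theta
\label{explorers}
\end{equation}
for small $\delta$. Next fix any paths of the two anchors, with speeds at most $v$ and $0$. The same computation, now with $L=2+v$ and $L=2$ and summed over $i$, gives
\begin{equation}
\sum_{i\in F}\PP\left(\text{the candidate of $i$ meets an anchor in }[\ell/10,\tau]\right)\le C(4+v)\delta\le\theta\,(1+v/4)
\label{anchors}
\end{equation}
for small $\delta$.

\textit{Step 2: Giving up a few explorers.} We build a set $S$ of \textit{released} explorers, each with a constant disturbance. Initially, $S$ consists of the explorers within $2R$ of an anchor at time $0$, with zero disturbance. For $i\notin S$, let $E_i(t)$ be the probability that its candidate meets an anchor of the current $S$-system during $[0,t]$.

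Let $t_n\triangleq\min\{nT_s,\tau\}$. Suppose that $t_n<\tau$ and that $E_i(t_n)\le\theta$ for all $i\notin S$, as is the case for $n=0$. While some $i\notin S$ has $E_i(t_{n+1})>\theta$, we proceed as follows. By \eqref{explorers} and $E_i(t_n)\le\theta$, with probability at least $1-2\theta$ the candidate of $i$ meets no agent of the $S$-system during $[0,t_n]$. We choose such a value of $\omega$ as the disturbance of $i$, and add $i$ to $S$.

By the insertion principle, this changes no record up to $t_n$. It therefore changes no existing path up to $t_{n+1}$, and no value $E_j(t)$ with $t\le t_{n+1}$. After finitely many additions, $E_i(t_{n+1})\le\theta$ for all $i\notin S$. Continuing in $n$, we obtain a final set $S$ with
\begin{equation}
E_i(\tau)\le\theta\qquad\forall i\in I\triangleq F\setminus S .
\label{exposure}
\end{equation}

To bound $|S|$, consider the balls of radius $\ell/5+2R$ about the points $p_i$. Their mutual distances are at least $\ell/2$. During $[0,\ell/10]$, the relay agent visits at most $1+v/5$ of them, and the beacon lies in at most one. The candidate of every released explorer whose ball is not visited meets an anchor during $[\ell/10,\tau]$ with probability greater than $\theta$. Applying \eqref{anchors} to the anchors of the final $S$-system gives
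\[
|S|\le(2+v/5)+(1+v/4)\le3+v .
\]
We run the final $S$-system for all time and call its trajectories \textit{obstacles}. They are fixed from now on.

\textit{Step 3: Isolating the other explorers on a finite horizon.} Fix $W$, and apply Lemma~\ref{lem_spread} to $(\gamma_i)_{i\in I}$ to obtain paths $y_i$. For $i\in I$ and $1\le w\le W$, let $Z_{i,w}$ be independent and uniform on $[0,\rho]^z$. Let $\psi_i$ be the piecewise linear function with $\psi_i(0)=0$ and $\psi_i(w\tau)=Z_{i,w}$. It is $0.1\eps$-Lipschitz. Set $x_i\triangleq y_i+\psi_i$.

For each window $[w\tau,(w+1)\tau]$ with $w<W$, we define two kinds of bad events. For each pair in $I$, there is the event that their paths meet in the window. For each $i\in I$, there is the event that $x_i$ meets some obstacle in the window. We claim that the probabilities of the bad events involving a given $i$ in a given window sum to at most $2\theta$.

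In the first window, $x_i$ is distributed as the candidate of $i$ and is independent of the other paths. The claim follows from \eqref{exposure} and \eqref{explorers}, after conditioning on those paths.

In a later window, $\psi_i(t)$ is a convex combination of two independent uniform variables, one of which has coefficient at least $1/2$. Its density is therefore at most $(2/\rho)^z$. Thus $x_i(t)$ lies within $3R$ of any other given agent with probability at most $C(R/\rho)^z$. For an agent $j\in I$, this probability is zero unless $\norm{y_j(t)-y_i(t)}_\infty\le\rho+3R\le2\rho$. The Lipschitz constants of $x_i$ relative to the obstacles sum to at most $(2+v)+2+4|S|\le16M$. By \eqref{meet}, \eqref{sparse} and \eqref{identities}, the sum in question is at most
\[
\frac\tau R\cdot C\left(\frac R\rho\right)^z\left(4CM+16M\right)\le C\delta\le2\theta
\]
for small $\delta$. This proves the claim.

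Each bad event depends on at most four variables. Each variable $Z_{i,w}$ occurs only in events that involve $i$ in two windows. The probabilities of a bad event and of those sharing a variable with it thus sum to at most $4\cdot2\cdot2\theta=1/4$. By the local lemma, some outcome avoids all bad events.

\textit{Step 4: The infinite horizon.} For each $W$, Step 3 gives $0.9\eps$-Lipschitz functions $x_i-\gamma_i$ on $[0,W\tau]$ that vanish at time $0$. The obstacles do not depend on $W$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to functions $\bar\xi_i$. The paths $\gamma_i+\bar\xi_i$ stay at distance at least $2R$ from one another and from the obstacles for all time.

Extend $\bar\xi_i$ by zero to negative times, and let $\xi_i(t)$ be its average over $[t-R/4,t]$. Then $\xi_i(0)=0$, the derivative $\dot\xi_i$ is an admissible disturbance, and $\norm{\xi_i(t)-\bar\xi_i(t)}\le R/4$. All the distances therefore remain at least $3R/2$. By the insertion principle, the obstacles and the paths $\gamma_i+\xi_i$ form a trajectory of the full closed loop.
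\end{proof}

\begin{remark}
Without anchors, the proof gives a purely geometric statement. Take any finite family of $1$-Lipschitz paths whose initial points are $C_1\ell_c$-separated. Velocity corrections of size at most $\eps$ can keep all of them more than $R$ apart forever.
\end{remark}

\section{Controller Synthesis with Intermittent Communication}
\label{sec_synthesis}

In this section, we construct controllers that match Theorem~\ref{thm_necessary}. We assume $\eps\le1/4$ and set $T_s\triangleq R/4$ and $h\triangleq R/(8\sqrt z)$.

The agents work in a coordinate frame carried by a \textit{leader}. The coordinates of a point $x$ are $\tilde x=x-e(t)$. While an anchor is the leader, $e=0$. Explorer $1$ may become the leader at a time $t_\ast$ at which it knows its absolute position, and then $e(t)=\int_{t_\ast}^td_1(s)\,ds$. In either case the leader knows its own coordinates exactly, and so does every agent connected to it. Moreover,
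\begin{equation}
\norm{e(t)}\le\eps t,\qquad\norm{\dot{\tilde x}_i(t)-u_i(t)}\le2\eps .
\label{frame}
\end{equation}

An explorer that knows its coordinates follows a reference $g_i$ of speed at most $1/2$ with the controller
\begin{equation}
u_i(t)\triangleq\dot g_i(t)+\frac{g_i(t[n])-\tilde x_i(t[n])}{T_s},\qquad t\in[t[n],t[n+1]).
\label{tracking}
\end{equation}
Suppose that the tracking error at $t[n]$ is at most $R/8=T_s/2$. Then $\norm{u_i}\le1$. By \eqref{frame}, the error at time $t[n]+\alpha T_s$, $0\le\alpha\le1$, is at most $(1-\alpha)T_s/2+2\eps\alpha T_s\le R/8$.

A \textit{team} is a set of explorers that contains the leader and uses \eqref{tracking}. Suppose that its references always form a connected graph when those at distance at most $R/2$ are joined. Then, by induction on $n$, the team stays connected and its errors stay at most $R/8$.

A \textit{searcher} of \textit{strength} $K$ is either a team of $K$ explorers, or the relay agent acting as leader with $v=K$. Explorers are \textit{gathered} if they are within $R/8$ of the origin of the frame. The relay agent is gathered if it is at the origin.

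\begin{lemma}
\label{lem_collect}
There are constants $\eps_0\le1/4$ and $C_2$ such that the following holds for $\eps\le\eps_0$. Suppose that, at a sampling instant, a searcher of strength
\begin{equation}
K\ge C_2\,\eps\,(r/R)^{z-1}
\label{strength}
\end{equation}
is gathered, and any number of other explorers, called targets, have coordinates in $[-r,r]^z$. Then there is a procedure $\textsc{Collect}(r)$ that ends at a sampling instant within time $r/(4\eps)$, with the searcher and all targets gathered.
\end{lemma}

\begin{proof}
If $r\le h$, the targets are already gathered. For $r>h$, we describe a \textit{cycle} of duration at most $r/(8\eps)$, after which the searcher is gathered and the targets lie in $[-r/2,r/2]^z$. Repeating the cycle with $r/2,r/4,\dots$ proves the lemma.

\textit{The plate.} For the relay agent, let $k=1$ and $V=v$. For a team, let $k=\min\{\lfloor K^{1/(z-1)}\rfloor,\lfloor2r/h\rfloor\}$ and $V=1/2$. Set $b\triangleq kh/2\le r$. Divide the \textit{plate} $\{0\}\times[-b,b]^{z-1}$ into $k^{z-1}$ cells of side $h$. The relay agent occupies the center of its single cell. A team assigns every member to a cell, with at least one member per cell, and scales its references out from the origin to the cell centers. This takes time at most $Cr$ and preserves connectivity.

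The plate then translates at speed $V$. Each of its points is within $R/16+R/8\le R/4$ of a searching agent. By \eqref{strength} and the choice of $k$,
\begin{equation}
\sigma\triangleq\eps\left(1+\frac{(r/b)^{z-1}}V\right)\le C\left(\eps_0+\frac1{C_2}\right).
\label{sigma}
\end{equation}

\textit{The cycle.} Let $\Gamma\triangleq b\mathbb{Z}\cap[-3r,3r]$. The plate makes one \textit{round} for each $a\in\Gamma$, in increasing order. In that round, for each $a'\in\Gamma^{z-2}$, its center makes a straight \textit{pass} from $(-2r,a',a)$ to $(2r,a',a)$. When $z=2$, each round has one pass. The plate moves in straight lines between passes. After the last round it returns to the origin, and the references are scaled back to zero.

Until then, the targets apply zero input. A target in contact with the searcher stores its current coordinates and learns the timetable. At the end of the cycle, each target commands a displacement equal to the negative of its stored coordinates. A time $2\sqrt z\,r$ is allotted to this motion.

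A round lasts at most $Cr(r/b)^{z-2}/V\le C\sigma b/\eps$. The cycle lasts at most $C\sigma r/\eps$, including the waits for a sampling instant before and after the final motion. By \eqref{sigma}, we can fix $\eps_0$ and $C_2$ so that a round lasts at most $b/(8\eps)$ and the cycle lasts at most $r/(8\eps)$. By \eqref{frame}, a target then drifts by at most $b/4$ in a round and by at most $r/4$ in the cycle. In particular, it stays in $[-2r,2r]^z$ during the rounds.

\textit{Every target is found.} At the start of each round, consider the last coordinate of the target minus the value $a$ of that round. This difference is nonnegative in the first round and nonpositive in the last. It decreases by at most $5b/4$ from one round to the next. Hence it has magnitude at most $5b/8$ at the start of some round. At that moment, the coordinates $2,\dots,z-1$ of the target are within $b/2$ of some $a'\in\Gamma^{z-2}$ in the maximum norm.

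Throughout the corresponding pass, each of the coordinates $2,\dots,z$ of the target differs from that of the plate center by less than $b$. By the intermediate value theorem, the first coordinates agree at some time during the pass. The target then lies on the plate and is in contact with the searcher.

After its final motion, the coordinates of the target equal the drift accumulated since it stored them. Their norm is at most $r/4$, as required.
\end{proof}

Let the deployment be $\ell$-dense, and number the explorers so that $\norm{p_j}\le\ell j^{1/z}$. Define
\[
C_3\triangleq2^{z-1}C_2,\qquad C_4\triangleq2^{z+1}C_3,\qquad c_2\triangleq C_4^{-1/(z-1)} .
\]
Let $s_0$ be the least multiple of $T_s$ that is at least $\ell\max\{1,C_4\lambda^{z-1}\}$. Since $\ell\ge R$, it is at most twice that value. Let $s_m\triangleq2^ms_0$, and let $m^\ast$ be the least $m\ge0$ with $s_m\ge\ell Q^{1/z}$. Explorer $i$ belongs to \textit{wave} $m$ if $m$ is the least index with $\norm{p_i}\le s_m$. Algorithm~\ref{alg} collects the waves in order. Between collections, the team tracks the zero reference.

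\begin{algorithm}[h]
\caption{Consensus by recruiting explorers.}
\label{alg}
\begin{algorithmic}[1]
\State Each explorer $i$ commands the displacement $-p_i$ at unit speed, and then applies zero input until its wave is collected.
\If{$\lambda\le c_2$}
\State Explorer $1$ is the leader from time $0$. At time $s_0$, it runs $\textsc{Collect}(2\eps s_0)$ on the rest of wave $0$.
\Else
\State At time $s_0$, the relay agent runs $\textsc{Collect}(2\eps s_0)$ on wave $0$. It is not used again.
\State If $m^\ast=0$, go to Line~\ref{hold}. Otherwise, explorer $1$ becomes the leader.
\EndIf
\For{$m=1,\dots,m^\ast$}
\State At time $s_m$, the team formed by waves $0,\dots,m-1$ runs $\textsc{Collect}(2\eps s_m)$ on wave $m$.
\EndFor
\State At time $2s_{m^\ast}$, the whole team starts $\textsc{Collect}(2\eps s_{m^\ast})$. It breaks off at the first sampling instant at which a member is within $3R/4$ of the beacon. \label{find}
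\State With the beacon as leader, the references start at the current positions and are scaled to the origin at speed at most $1/2$. \label{shrink}
\State With the beacon as leader, all explorers track the zero reference. \label{hold}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm_sufficient}
There is a constant $C_5$ with the following property. Suppose that $\eps\le\eps_0$, the deployment is $\ell$-dense, and the relay agent starts at the origin. If
\[
\lambda\le c_2\qquad\text{or}\qquad v\ge C_5\lambda^{z(z-1)},
\]
then, for every $Q$ and all admissible disturbances, Algorithm~\ref{alg} keeps all explorers in the goal region from time $C\ell(\lambda^{z-1}+Q^{1/z})$ on. If $\lambda\le c_2$, the relay agent is not used. Otherwise, it follows a fixed path that does not depend on $Q$ and ends by time $C\ell\lambda^{z-1}$.
\end{theorem}

\begin{proof}
By time $s_m$, an explorer of wave $m$ has completed its initial motion, so $\norm{x_i(s_m)}\le\eps s_m$. By \eqref{frame}, its coordinates have norm at most $2\eps s_m$. For $r=2\eps s_m$, condition \eqref{strength} reads
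\begin{equation}
K\ge C_3(s_m/\ell_c)^{z-1}=C_3\lambda^{z-1}(s_m/\ell)^{z-1}.
\label{need}
\end{equation}
When \eqref{need} holds, Lemma~\ref{lem_collect} gathers wave $m$ by time $3s_m/2$, before the next collection starts. We verify \eqref{need} by induction on $m$.

Let $m=0$. If $\lambda\le c_2$, then $s_0\le2\ell$, and the right-hand side of \eqref{need} is at most $2^{z-1}C_3/C_4\le1$. Explorer $1$ has $\norm{p_1}\le\ell$, so it is at the origin of its own frame at time $s_0$. It is therefore a gathered searcher of sufficient strength. If $\lambda>c_2$, then $s_0\le2C_4\lambda^{z-1}\ell$. The right-hand side of \eqref{need} is then at most $C_5\lambda^{z(z-1)}$ with $C_5\triangleq C_3(2C_4)^{z-1}$, so the relay agent has sufficient strength. At the end of its collection, explorer $1$ is in contact with it and can become the leader.

Let $1\le m\le m^\ast$. Then $1\le(s_{m-1}/\ell)^z<Q$, and the team contains every explorer $j\le(s_{m-1}/\ell)^z$. Hence
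\[
K\ge\left\lfloor(s_{m-1}/\ell)^z\right\rfloor\ge2^{-z-1}(s_m/\ell)^z .
\]
Since $s_m/\ell\ge C_4\lambda^{z-1}$, this implies \eqref{need}. Thus all explorers are eventually gathered.

If the relay agent collected all of them, they are within $R/8$ of the beacon, and Line~\ref{hold} keeps them there. Otherwise, wave $m^\ast$ was collected by a team, so the whole team also satisfies \eqref{strength} for $r=2\eps s_{m^\ast}$. At time $2s_{m^\ast}$, the coordinates $-e(t)$ of the beacon have norm at most $r$, and they change at speed at most $\eps$. If $r\le h$, the beacon is already within $R/4$ of a member. If $r>h$, it behaves like a waiting target, and the proof of Lemma~\ref{lem_collect} brings it within $R/4$ of a member during the first cycle. That member moves by at most $2T_s=R/2$ before the next sampling instant. Hence the stopping condition in Line~\ref{find} occurs, and the team detects it through contact with the beacon.

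At that instant, members assigned to the same or adjacent cells are within $h+R/4\le R/2$ of each other. The scaling in Line~\ref{shrink} does not increase the distances between references, and it keeps one reference within $3R/4$ of the origin. The team therefore stays connected to the beacon. The scaling takes time at most $C(r+R)$, after which all explorers remain within $R/8$ of the origin.

The total time is at most $Cs_{m^\ast}\le C\max\{s_0,2\ell Q^{1/z}\}$. The path of the relay agent is determined by $z$, $s_0$, $\eps$, $R$ and $v$, and it ends by time $3s_0/2$.
\end{proof}

\begin{remark}
After a time that does not depend on $Q$, consensus places no constraint on the relay agent. From then on it is free to pursue other specifications, such as the charging requirements in \cite{Xu}. Theorem~\ref{thm_sufficient} does not impose such requirements during the initial collection.
\end{remark}

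We can now combine the two directions and answer Problem~\ref{problem} for large, evenly spaced teams.

\begin{theorem}
\label{thm_main}
Fix $z\ge2$ and $\kappa\ge1$. There are constants $c,C>0$, depending only on $z$ and $\kappa$, such that the following holds for the MAS \eqref{dynamics} with $\eps\le\eps_0$ and every deployment that is both $\ell$-separated and $\kappa\ell$-dense.
\begin{enumerate}
\item If $\lambda\le c$, approximate consensus is achievable for every $Q$ without a relay agent.
\item If $\lambda\ge C$ and $Q\ge\lambda^{z(z-1)}$, then
\[
c\,\lambda^{z(z-1)}\le v^\ast\le C\,\lambda^{z(z-1)} .
\]
\end{enumerate}
The upper bound on $v^\ast$ holds for all $\lambda$ and all $Q$.
\end{theorem}

\begin{proof}
The first statement and the upper bound follow from Theorem~\ref{thm_sufficient}, applied with $\kappa\ell$ in place of $\ell$. For the lower bound, take $C\ge C_1$ so large that $\lambda^{z(z-1)}>6$. If $v\le c_1\lambda^{z(z-1)}$, then $3+v<\lambda^{z(z-1)}\le Q$. By Theorem~\ref{thm_necessary}, for every strategy there are admissible disturbances that keep some explorer at distance at least $3R/2$ from the origin forever.
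\end{proof}

\section{Case Studies}
\label{sec_cases}

We apply the results analytically to two scenarios, with $\eps\le\eps_0$ in both.

\noindent\textbf{Scenario 1 (lattice deployment)}: Place the explorers at $Q$ points of $\ell\mathbb{Z}^z$ nearest to the origin. This deployment is $\ell$-separated. It is also $\sqrt z\,\ell$-dense, since $\ell\{0,\dots,\lceil j^{1/z}\rceil-1\}^z$ contains at least $j$ points of norm at most $\sqrt z\,\ell j^{1/z}$. For $\lambda\ge C$ and $Q\ge\lambda^{z(z-1)}$, Theorem~\ref{thm_main} gives
\[
\begin{aligned}
z=2:&\quad \ell_c=R\eps^{-2}, & v^\ast&\asymp\eps^4(\ell/R)^2,\\
z=3:&\quad \ell_c=R\eps^{-3/2}, & v^\ast&\asymp\eps^9(\ell/R)^6 .
\end{aligned}
\]
In this range the consensus time in Theorem~\ref{thm_sufficient} is at most $C\ell Q^{1/z}$. This is optimal up to a constant factor, because by \eqref{packing} some explorer starts at distance at least $c\ell Q^{1/z}$ from the origin.

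For comparison, consider the dwell-time bound of \cite[Theorem 1]{Xu} in the limit of a zero system matrix. It becomes $V_T/\eps$, and \cite[Theorem 4]{Xu} requires the error tolerance to satisfy $V_T\le R$. Every explorer must therefore be serviced by an anchor by time $R/\eps$. If $\lambda\ge10$, then $R\le R/\eps\le\ell/10$. Up to that time, an anchor can service explorer $i$ only from within $0.3\ell$ of $p_i$. These balls are at least $0.4\ell$ apart, and the beacon lies in at most one of them. The dwell-time conditions thus force
\[
v\ge0.4\,(Q-2)\,\eps\ell/R .
\]
For fixed $\ell$, $R$ and $\eps$, this exceeds $v^\ast$ by a factor that grows linearly in $Q$.

\noindent\textbf{Scenario 2 (under-actuated explorers)}: Let explorer $i$ have position $y_i$ and a velocity loop with bandwidth $\mu\ge4/R$, so that
\[
\dot y_i=\nu_i+d_i,\qquad\dot\nu_i=\mu(u_i-\nu_i),\qquad\nu_i(0)=0,
\]
with $\norm{u_i}\le1$ and $\norm{d_i}\le\eps$. This is a controllable linear system with $2z$ states and $z$ inputs. Contacts and consensus are defined through $y_i$.

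The explorer can compute $\nu_i$ from its own inputs, and $\norm{\nu_i}\le1$. The point $x_i\triangleq y_i+\nu_i/\mu$ satisfies \eqref{dynamics} and lies within $R/4$ of $y_i$. Hence the true contact graph contains the contact graph of the points $x_i$ for radius $R/2$, and is contained in the one for radius $3R/2$. Agents with a larger contact graph can reproduce any strategy for a smaller one, by exchanging the values $\nu_i$ and discarding the data that they would not have received. We may therefore apply Theorem~\ref{thm_sufficient} with radius $R/2$, which eventually gives $\norm{y_i}\le3R/4$. We may also apply Theorem~\ref{thm_necessary} with radius $3R/2$, which gives $\norm{y_i}\ge2R$ for the isolated explorers. Thus Theorem~\ref{thm_main} holds for these explorers as well, with different constants.

\section{Conclusion}

We have determined, up to constant factors, the relay speed that a large and evenly spaced team of cooperating, velocity-controlled explorers needs for approximate consensus under small worst-case drift. Well below the spacing $R\eps^{-z/(z-1)}$, no relay agent is needed. Well above it, the required speed is of order $\eps^{z^2}(\ell/R)^{z(z-1)}$, and adding more explorers neither raises nor lowers this order.

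The constants have not been optimized, so the transition is located only within a constant factor in $\ell$. The lower bound is not matched for teams much smaller than $\lambda^{z(z-1)}$. The controllers also rely on exact relative measurements and on immediate forwarding within a connected group. Relaxing these assumptions, and finding the corresponding law for unstable explorers or for disturbances that act on acceleration, remain open.

\end{document}
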